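\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\arctanh}{\operatorname{arctanh}}
\newcommand{\tO}{\widetilde{O}}

\title{A Phase Transition in Structure Learning on Hidden Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to recover the graph of an Ising model on $p$ spins when each spin is flipped independently with probability $q$. For trees, order $(1-2q)^{-4}\log p$ samples suffice at every temperature \citep{nks}. We show that on general graphs this quartic law has an information-theoretic phase transition. For maximum degree $d$ and couplings of magnitude in $[\alpha,\beta]$, the law holds, with a polynomial-time algorithm, when $d\beta\le 1-o_d(1)$. Beyond the tree uniqueness threshold $(d-1)\tanh\beta=1$, for $d\ge4$ and a small constant $\alpha$, every estimator needs $(1-2q)^{-8+o(1)}$ samples. The exponent $8$ is exact for $d=4,5,6$. For models of $\ell_1$-width $\lambda$ the transition is exactly at $\lambda=1$. Below it, the sample complexity is polynomial in $1/\alpha$, $1/(1-2q)$ and $\log p$. Above it, the exponent of $1/(1-2q)$ is $\Theta(\log(1/\alpha)/\log\log(1/\alpha))$. The lower bounds use secret sharing and long-range order to create effectively latent variables in a model all of whose spins are measured.
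\end{abstract}

\section{Introduction}

An Ising model describes a random vector $X\in\{-1,+1\}^p$ through pairwise interactions along the edges of a graph. In the hidden model of \citet{nks}, the learner receives only the output $Y$ of a binary symmetric channel with input $X$ and crossover probability $q$. Those authors ask what the noise costs in samples, and show that for trees the cost is of order $(1-2q)^{-4}$. This is the cost of estimating one pairwise correlation.

There are two reasons to expect the same answer on every graph. First, pairwise correlations determine an Ising model. Second, noiseless structure learning is insensitive to phase transitions: the same algorithms and bounds apply on both sides of the critical temperature. We prove that the expectation is right at high temperature and wrong as soon as long-range order is possible. Our lower bounds hold for all estimators, whatever their running time.

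\subsection{Applications and Motivating Examples}

The regime $q\to1/2$ arises in local privacy. Randomized response with privacy level $\epsilon$ per attribute has $1-2q=\tanh(\epsilon/2)$, so the exponents $4$ and $8$ correspond to surveys of size $\epsilon^{-4}$ and $\epsilon^{-8}$. The same regime describes unreliable sensors. Our lower bounds are proved through the erasure channel, so they also apply to data with most entries missing.

\subsection{Structure Learning from Noisy Data and Related Work}

Without noise, \citet{bm} showed that several simple methods fail at low temperature. \citet{b15}, \citet{vmlc} and \citet{km} then gave efficient algorithms that use $O(\log p)$ samples at every temperature. Recovering the couplings from pairwise statistics alone is computationally hard in general \citep{bgs,mon}.

For noisy trees, \citet{nks} extend the analysis of \citet{bk}. Further converse bounds appear in \citet{nks2} and \citet{sga}, and \citet{clpp} give optimal guarantees for pairwise prediction.

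For general graphs, \citet{gkk} learn from $O(\log p)$ erased or flipped samples. Their bound is exponential in the width times a constant that grows with the noise, and they ask for a better dependence on the noise rate. Methods based on low-order marginals give polynomial dependence on $1/(1-2q)$. The exponent is $O(d)$ for degree $d$ by \citet{bms}, and $O(\log(1/\alpha)/\log\log(1/\alpha))$ for bounded width by the recent moment algorithm of \citet{jay}. We know of no published lower bound with exponent above $4$.

\subsection{Statement of Contributions}

\begin{itemize}
\item We prove the quartic law on arbitrary graphs of degree $d$, up to a temperature that approaches the critical one as $d$ grows. The algorithm is efficient and uses only pairwise correlations.
\item We show that the law fails everywhere beyond the uniqueness threshold, and we find the exact exponent there for $d=4,5,6$.
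\item We show that width one separates polynomial from superpolynomial sample complexity.
\item For trees, we show that the sufficient condition of \citet{nks} is minimax optimal, unless the noise is small and all edges are strong.
\end{itemize}

\subsection{Notation}

We put $c=1-2q$ and $x_A=\prod_{i\in A}x_i$. Row $u$ of a matrix $\theta$ is $\theta_u$, and $\|\theta\|=\max_u\|\theta_u\|_2$. The \emph{width} of $\theta$ is $\max_u\|\theta_u\|_1$. Symbols introduced in an appendix are local to it, except for those of Appendix~\ref{app:pre}.

\subsection{Summary of the Results}

The \emph{noise exponent} $\kappa$ of a class of models is the infimum of all $a$ such that $O(c^{-a}\log p)$ samples suffice for structure learning, uniformly in $p$ and $q$. Section~\ref{sec:pre} gives the precise definitions.

\begin{theorem}[Bounded degree]\label{thm:D}
Consider models of maximum degree $d\ge4$ whose nonzero couplings have magnitude in $[\alpha,\beta]$. There is an absolute constant $C_0$ such that the following hold.
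\begin{enumerate}
\item If $d\beta\le1-2d^{-1/C_0}$, or if $\beta$ is small enough in terms of $d$, then $\kappa=4$ for every $\alpha$.
\item If $(d-1)\tanh\beta>1$ and $\alpha\le\alpha_0(d,\beta)$, then $8\le\kappa\le4\lceil(d+2)/4\rceil$. In particular, $\kappa=8$ for $d\in\{4,5,6\}$.
\end{enumerate}
\end{theorem}

Both conditions on $\beta$ have the form $d\beta=1\pm o_d(1)$, so the two regimes meet as $d$ grows. For bounded width they meet exactly.

\begin{theorem}[Bounded width]\label{thm:W}
Consider finding the couplings of magnitude at least $\alpha$ in a model of width at most $\lambda$.
\begin{enumerate}
\item If $\lambda<1$, then $O_\lambda(\alpha^{-4}c^{-K}\log p)$ samples and polynomial time suffice, where $K$ depends only on $\lambda$.
\item If $\lambda>1$, then $\kappa=\Theta\big(\log(1/\alpha)/\log\log(1/\alpha)\big)$ as $\alpha\to0$. No polynomial in $1/\alpha$, $1/c$ and $\log p$ bounds the sample complexity.
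\end{enumerate}
\end{theorem}

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Hidden Ising Models}

A symmetric matrix $\theta$ with zero diagonal defines the law
\[
P_\theta(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{-1,+1\}^p .
\]
We observe $n$ independent copies of $Y=(N_uX_u)_{u\le p}$. Here $X\sim P_\theta$, and the $N_u$ are independent signs that equal $-1$ with a known probability $q\in[0,1/2)$.

Since $\E Y_A=c^{|A|}\E X_A$, the sample mean $\hat\mu_A$ of $c^{-|A|}Y_A$ is an unbiased estimate of $\E X_A$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:mom}
\max_{|A|\le k}|\hat\mu_A-\E X_A|\le\epsilon
\qquad\text{if}\qquad n\ge Ck\,c^{-2k}\epsilon^{-2}\log(p/\delta).
\end{equation}
For a polynomial $f$ of degree at most $k$, we write $\hat\E f$ for the result of replacing each monomial $X_A$ by $\hat\mu_A$.

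\subsection{Hidden Structure Estimation}

Let $\mc D(d,\alpha,\beta)$ be the class in Theorem~\ref{thm:D}, and $\mc W(\lambda)$ the class of models of width at most $\lambda$. An estimated graph is \emph{correct} if it contains every pair with $|\theta_{uv}|\ge\alpha$ and no pair with $\theta_{uv}=0$. On $\mc D(d,\alpha,\beta)$ this means exact recovery. Let $n^*(p,q)$ be the least $n$ for which some estimator is correct with probability at least $2/3$ on every $p$-spin model of the class. Then
\[
\kappa=\inf\Big\{a:\ \sup_{p\ge2,\ q<1/2}\ c^{a}\,n^*(p,q)/\log p<\infty\Big\}.
\]

\section{Main Results}

\subsection{Sufficient Number of Samples}

Fix $\beta\le\lambda<1$ and put $\chi=1/(1-\lambda)$. Let $\mc K$ be the convex set of models of width at most $\lambda$ with all $|\theta_{uv}|\le\beta$. Let $\mc K_u=\{w:w_u=0,\ \|w\|_1\le\lambda,\ \|w\|_\infty\le\beta\}$. For even $k$, let $\Pi$ be the Taylor polynomial of $\log\cosh$ of degree $k$, and let $\Psi=\log\cosh-\Pi$. Algorithm~\ref{alg} takes the polynomial part of the pseudo-likelihood from the data, and simulates the remainder from its current estimate.

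\begin{algorithm}[t]
\caption{Pseudo-likelihood with a simulated remainder}\label{alg}
\begin{algorithmic}[1]
\Require moments $\hat\mu_A$ for $|A|\le k$, and their accuracy $\epsilon$
\State $\theta'\gets0$
\For{$\lceil\log(1/\epsilon)\rceil$ rounds}
\State for each $u$, let $w_u$ approximately minimize $\hat\E[\Pi(w\cdot X)-X_u\,w\cdot X]+\E_{\theta'}\Psi(w\cdot X)$ on $\mc K_u$
\State $\theta'\gets$ a point of $\mc K$ that is closest in $\|\cdot\|$, up to $\sqrt\epsilon$, to the matrix with rows $w_u$
\EndFor
\State \Return $\theta'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sufficient number of samples at high temperature]\label{thm:high}
There are absolute constants $C,C_0$ with the following property. Put $k=2$ if $\beta\le(2\chi)^{-C_0}$, and $k=2\lceil C_0\log(2\chi)\rceil$ otherwise. Let $\theta\in\mc K$ and $\eta,\delta\in(0,1)$. If
\[
n\ge\frac{Ck}{\eta^4(1-2q)^{2k}}\log\frac p\delta ,
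\]
then Algorithm~\ref{alg}, run with $\epsilon$ a small constant multiple of $\eta^2$, returns $\hat\theta$ with $\|\hat\theta-\theta\|\le\eta$ with probability at least $1-\delta$. For fixed $\lambda$ its running time is polynomial in $p$ and $n$.
\end{theorem}

Taking $\eta=\alpha/3$ and keeping the pairs with $|\hat\theta_{uv}|>\alpha/2$ gives a correct graph.

\begin{theorem}[Sufficient number of samples at any temperature]\label{thm:any}
On $\mc D(d,\alpha,\beta)$,
\[
n^*\le C(d,\beta)\,\alpha^{-4}(1-2q)^{-4\lceil(d+2)/4\rceil}\log p .
\]
\end{theorem}

\subsection{Necessary Number of Samples}

\begin{theorem}[Necessary number of samples, bounded degree]\label{thm:lowD}
Let $d\ge4$ and $(d-1)\tanh\beta>1$. There is $\alpha_0(d,\beta)>0$ with the following property. For all $\alpha\le\alpha_0$ and $\epsilon\in(0,1)$ there are $c_0,K_0>0$ such that, on $\mc D(d,\alpha,\beta)$,
\[
n^*\ge(1-2q)^{-8+\epsilon}\qquad\text{whenever } c\le c_0\text{ and }p\ge c^{-K_0}.
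\]
\end{theorem}

\begin{theorem}[Necessary number of samples, bounded width]\label{thm:lowW}
Let $\lambda>1$. There is $a_0(\lambda)>0$ with the following property. For all odd $m\ge3$ and $\alpha\le(a_0/m)^{2m}$ there are $c_0,K_0>0$ such that, on $\mc W(\lambda)$,
\[
n^*\ge(1-2q)^{-(m-1)}\qquad\text{whenever } c\le c_0\text{ and }p\ge c^{-K_0}.
\]
\end{theorem}

\begin{proposition}[The quartic cost is unavoidable]\label{prop:four}
There is an absolute constant $C'>0$ such that the following hold for $p\ge13$. On any class containing all single edges of weight $\alpha$, we have $n^*\ge C'c^{-4}\tanh^{-2}(\alpha)\log p$. On trees with couplings of magnitude in $[\alpha,\beta]$,
\[
n^*\ge C'\,\frac{(1-c^2\tanh^2\alpha)(1-c^2\tanh^2\beta)}{c^4\,\tanh^2\alpha\,(1-\tanh^2\beta)^2}\,\log p .
\]
\end{proposition}

\citet{nks} show that the Chow--Liu algorithm succeeds on trees with
\[
\frac{32\,(1-c^4\tanh\beta)}{c^4\tanh^2\alpha\,(1-\tanh\beta)^2}\log\frac{2p^2}{\delta}
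\]
samples. Since $1-c^4t\le2(1-c^2t^2)$ for $t\in[0,1]$, the two bounds agree for constant $\delta$ up to a factor $O(1/(1-c^2\tanh^2\alpha))$.

\paragraph{Proof of Theorems~\ref{thm:D} and~\ref{thm:W}.}
In part 1 of Theorem~\ref{thm:D}, take $\lambda=d\beta$. Either hypothesis gives $\beta\le(2\chi)^{-C_0}$, so Theorem~\ref{thm:high} applies with $k=2$, and Proposition~\ref{prop:four} matches it. Part 2 combines Theorems~\ref{thm:any} and~\ref{thm:lowD}. Part 1 of Theorem~\ref{thm:W} is Theorem~\ref{thm:high} with $\beta=\lambda$. In part 2, the lower bound is Theorem~\ref{thm:lowW} with the largest admissible $m$, and the upper bound follows from \eqref{eq:mom} and Fact~\ref{f:jay}. In both lower bounds we take $p=\lceil c^{-K_0}\rceil$, so that $\log p=O(\log(1/c))$. \qed

\section{Discussion}

\subsection{Theorems~\ref{thm:lowD} and~\ref{thm:lowW}: A Sketch of the Proof}

Two fixed Ising models differ in some pairwise correlation, so $O(c^{-4})$ samples distinguish them. We therefore compare two mixtures of large models.

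We start from a small \emph{core} that contains a disputed edge. A suitable higher-order interaction among nearby variables cancels the effect of this edge on all low-order marginals. Ising models have no such interactions, so we must produce one from pairwise couplings, and do so invisibly.

Long-range order lets us make many copies of a variable. Many tiny interactions with the copies then add up to one interaction of constant strength. Plain copies would be useless, because a majority vote would denoise them, as in an example of \citet[Appendix H]{nks}. We store each copy as the product of many random shares, and we refresh the shares from one copy to the next.

Each tiny interaction is produced by changing $r$ couplings by $\pm\gamma$, with random signs whose product is prescribed. About $\gamma^{-r}$ copies are needed. Each changed coupling is effectively seen in a fraction $c^4$ of the samples. The stored value stays secret if $\gamma\gg c^4$, and the prescribed products stay secret if $nc^4\gamma\ll1$. Both conditions can be met when $n\ll c^{-8}$. With unbounded degree, the tiny interactions can instead come from weakly attached spins whose names are unknown, and this limit disappears.

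\subsection{Comparison with Prior Techniques}

Refreshed shares come from masking in cryptography \citep{isw}, where \citet{ddf} reduce noisy leakage to random probing. Our reduction to erasures is the channel comparison of \citet{pw}, whose work also underlies the converse of \citet{nks}. The phase gadgets descend from \citet{sly}. Gadgets that encode computation or higher-order interactions in Markov random fields appear in \citet{bmv} and \citet{bkm}.

For Theorem~\ref{thm:high} we use the Poisson equation of Glauber dynamics, as in \citet{bn} and \citet{rr}. \citet{hkt} invert the map from couplings to moments at sufficiently high temperature, for a known bounded-degree structure. Theorem~\ref{thm:any} uses a variant of the screening identity of \citet{vmlc}.

\section{Conclusion}

The quartic cost of noise extends from trees to general graphs at high temperature, and it fails beyond the uniqueness threshold. We have not settled the following cases. For fixed $d$, a window of temperatures separates the two parts of Theorem~\ref{thm:D}. For $d\ge7$ we do not know whether the low-temperature exponent equals $8$, and our lower bound does not cover $d=3$ or $\alpha$ close to $\beta$. In Theorem~\ref{thm:W} we do not treat $\lambda=1$, and we do not know whether $K=4$ is possible for all $\lambda<1$.

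\appendix

\section{Preliminaries and Outline of Proof}\label{app:pre}

Appendix~\ref{app:high} proves Theorem~\ref{thm:high}. Appendix~\ref{app:any} proves Theorem~\ref{thm:any} and Proposition~\ref{prop:four}. Appendix~\ref{app:low} proves Theorems~\ref{thm:lowD} and~\ref{thm:lowW}. We use three results from the literature.

\begin{fact}[\citealp{pw}]\label{f:pw}
Let $(H,X)$ have any joint law, with $X$ a finite array of signs. Let $Y$ be obtained by flipping the entries independently with probability $q$. Let $S$ contain each entry independently with probability $(1-2q)^2$. Then $I(H;Y)\le I(H;X_S\mid S)$.
\end{fact}

Let $\nu_\mu$ be the law of $(\phi\omega_1,\dots,\phi\omega_t)$, where $\phi$ is a fair sign and the $\omega_i$ are independent signs of mean $\mu$.

\begin{fact}[{\citealp[Definitions 6 and 7, Lemma 9]{cai}}]\label{f:cai}
Let $d\ge3$ and $(d-1)\tanh\beta>1$, with $e^{2\beta}$ rational. There is $\mu_1\in(0,1)$ such that, for all $t$ and $\epsilon$, some Ising model with $\mathrm{poly}(t,1/\epsilon)$ spins, degree at most $d$ and couplings $-\beta$ has $t$ \emph{terminals} of degree at most $d-1$ whose joint law is pointwise within a factor $1\pm\epsilon$ of $\nu_{\mu_1}$.
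\end{fact}

This is the zero-field case of the cited lemma, restricted to the positive terminals. The two terminal marginals $q^\pm$ in that lemma sum to one by spin-flip symmetry.

\begin{fact}[{\citealp[Theorem 1]{jay}}]\label{f:jay}
Fix $\lambda$. As $\eta\to0$, every coupling of a model of width at most $\lambda$ can be recovered to within $\eta$ from its moments of order $O(\log(1/\eta)/\log\log(1/\eta))$, each given to within $\eta^2e^{-4\lambda}/(16\lambda(1+\lambda))$.
\end{fact}

Let $\partial_uf=(f|_{x_u=1}-f|_{x_u=-1})/2$, and let $f^u$ be $f$ composed with the flip of $x_u$. Then $\partial_u(fg)=f\,\partial_ug+(\partial_uf)\,g^u$. Put $T_u=\tanh(\theta_u\cdot X)$, $M_u=X_u-T_u$ and $V_u=1-T_u^2$. Conditioning on the spins other than $u$ gives
\begin{equation}\label{eq:ibp}
\E[M_uf]=\E[V_u\,\partial_uf].
\end{equation}
We have $|\partial_wT_u|,|\partial_wV_u|\le|\theta_{uw}|$ and $|\partial_v\partial_wT_u|\le|\theta_{uv}\theta_{uw}|$.

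\begin{lemma}\label{l:var}
For any model of width at most $\lambda$, $\E(b\cdot X)^2\ge\|b\|_2^2\sech^4(\lambda)/(1+\lambda)$.
\end{lemma}
\begin{proof}
Let $Z=\sum_ub_uM_u$. By \eqref{eq:ibp}, $\E[Z\,b\cdot X]=\sum_ub_u^2\E V_u\ge\sech^2(\lambda)\|b\|_2^2$. Also $\E M_u^2\le1$ and $|\E M_uM_w|\le|\theta_{uw}|$ for $u\ne w$, so $\E Z^2\le(1+\lambda)\|b\|_2^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{High Temperature: Proof of Theorem~\ref{thm:high}}\label{app:high}

We write $A\lesssim B$ if $A\le(2\chi)^CB$ for an absolute constant $C$. Fix a model of width at most $\lambda<1$. With $s=16\chi$, and $L^s$ norms taken under this model, put
\[
[f]_1=\sum_w\|\partial_wf\|_s,\qquad [f]_2=\sum_{v\ne w}\|\partial_v\partial_wf\|_s .
\]
The Glauber generator is $\mc Lf=-\sum_uM_u\partial_uf$. Let $\tilde f$ solve $-\mc L\tilde f=f-\E f$. By \eqref{eq:ibp},
\begin{equation}\label{eq:cov}
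\Cov(f,g)=\sum_w\E[V_w\,\partial_w\tilde f\,\partial_wg].
\end{equation}

\begin{lemma}\label{l:poisson}
We have $[\tilde f]_1\lesssim[f]_1$, $\ [\tilde f]_2\lesssim[f]_1+[f]_2$, and $\|b\cdot X\|_s\lesssim\|b\|_2$.
\end{lemma}
\begin{proof}
Differentiating the equation for $\tilde f$ gives, for $v\ne w$,
\begin{align*}
(1-\mc L)\partial_w\tilde f&=\partial_wf+\sum_u(\partial_wT_u)(\partial_u\tilde f)^w,\\
(2-\mc L)\partial_v\partial_w\tilde f&=\partial_v\partial_wf+\sum_u\Big[(\partial_vT_u)(\partial_u\partial_w\tilde f)^v+(\partial_wT_u)(\partial_v\partial_u\tilde f)^w+(\partial_v\partial_wT_u)(\partial_u\tilde f)^{wv}\Big].
\end{align*}
The resolvent $(a-\mc L)^{-1}$ has norm at most $1/a$ on $L^s$. A flip changes probabilities by a factor of at most $e^2$, so $\|g^w\|_s\le e^{2/s}\|g\|_s$. Let $\lambda'=\lambda e^{2/s}\le(1+\lambda)/2$. Taking norms and summing,
\[
[\tilde f]_1\le[f]_1+\lambda'[\tilde f]_1,\qquad 2[\tilde f]_2\le[f]_2+2\lambda'[\tilde f]_2+[\tilde f]_1 .
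\]
This proves the first two claims.

The first identity and \eqref{eq:cov} also hold in the presence of external fields. Using them with $f=X_u$ and the supremum norm gives $\sum_w|\Cov(X_u,X_w)|\le\chi$ for all fields. Hence the Hessian of $b\mapsto\log\E e^{b\cdot X}$ is at most $\chi I$. Since $\E X=0$, we get $\E e^{b\cdot X}\le e^{\chi\|b\|_2^2/2}$, and so $\|b\cdot X\|_s\le C\sqrt{s\chi}\,\|b\|_2$.
\end{proof}

\begin{lemma}\label{l:stab}
Let $f$ be odd, let $\Delta$ be symmetric with zero diagonal, and let $Q=\sum_{u<v}\Delta_{uv}(X_uX_v-\E X_uX_v)$. Then
\[
|\E[f\,(b\cdot X)\,Q]|\lesssim([f]_1+[f]_2)\,\|b\|_2\,\|\Delta\| .
\]
\end{lemma}
\begin{proof}
Since $\E f=0$, identity \eqref{eq:cov} with $g=Q\,(b\cdot X)$ writes the expectation as
\[
\sum_wb_w\E[V_w\,\partial_w\tilde f\,Q]+\sum_w\E[V_w\,\partial_w\tilde f\,(\Delta_w\cdot X)(b\cdot X)^w].
\]
By H\"older's inequality and Lemma~\ref{l:poisson}, the second sum is $\lesssim[f]_1\|b\|_2\|\Delta\|$ in absolute value. In the same way, \eqref{eq:cov} gives $|\E[gQ]|\lesssim[g]_1\|\Delta\|$ for every $g$. Apply this to $g=V_w\partial_w\tilde f$ in the first sum, and use $|b_w|\le\|b\|_2$ and $\sum_w[V_w\partial_w\tilde f]_1\lesssim[\tilde f]_1+[\tilde f]_2$.
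\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For any absolute constant $C_1$ we can choose $C_0$ so that, under every model in $\mc K$ and for every $w\in\mc K_u$,
\begin{equation}\label{eq:small}
[\Psi'(w\cdot X)]_1+[\Psi'(w\cdot X)]_2+\|\Psi''(w\cdot X)\|_s\le(2\chi)^{-C_1}.
\end{equation}
To see this, note that $\partial_v\Psi'(w\cdot X)$ is $w_v$ times an average of $\Psi''$, and $\partial_v\partial_{v'}\Psi'(w\cdot X)$ is $w_vw_{v'}$ times an average of $\Psi'''$. Both averages are over points of $[-1,1]$ within $4\beta$ of $w\cdot X$. The Taylor series of $\log\cosh$ has radius $\pi/2$, so $|\Psi''|,|\Psi'''|\le C(4/5)^k$ on $[-1,1]$. This settles the second choice of $k$. For $k=2$ we have $|\Psi''(z)|,|\Psi'''(z)|\le2|z|$ and $\|w\|_2^2\le\beta$, so the left side of \eqref{eq:small} is $\lesssim\sqrt\beta$.

Given $\theta'\in\mc K$, the population version of the objective in line 3 is
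\[
\Lambda(w)=\E_\theta[\log\cosh(w\cdot X)-X_u\,w\cdot X]+(\E_{\theta'}-\E_\theta)\Psi(w\cdot X).
\]
By Lemma~\ref{l:var}, the Hessian of the first term is at least $\frac12\sech^6(1)I\ge I/30$ on $\mc K_u$. By \eqref{eq:small} and Lemma~\ref{l:poisson}, $\nabla^2\Lambda\ge I/50$ on $\mc K_u$ if $C_1$ is large.

The gradient of the first term vanishes at $\theta_u$. Therefore
\[
b\cdot\nabla\Lambda(\theta_u)=(\E_{\theta'}-\E_\theta)[\Psi'(\theta_u\cdot X)\,b\cdot X].
\]
Keep the function in brackets fixed and differentiate its expectation along the segment from $\theta$ to $\theta'$, which lies in $\mc K$. The derivative is the quantity in Lemma~\ref{l:stab} with $\Delta=\theta'-\theta$. So $\|\nabla\Lambda(\theta_u)\|_2\le\|\theta'-\theta\|/800$ if $C_1$ is large.

Assume the event in \eqref{eq:mom}. The coefficients of $\Pi'(w\cdot X)X_v-X_uX_v$ have $\ell_1$-norm bounded by an absolute constant, so the data give this part of $\nabla\Lambda$ to within $O(\epsilon)$ in each coordinate. The other part is estimated to the same accuracy, with negligible failure probability, by Glauber dynamics for $\theta'$, which mixes rapidly because $\lambda<1$. As $\mc K_u$ has $\ell_1$-diameter at most $2$, projected gradient descent with these gradients finds in polynomial time a point $w_u$ with $\Lambda(w_u)\le\Lambda(\theta_u)+O(\epsilon)$. This is how line 3 is carried out. Strong convexity now gives
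\[
\tfrac1{100}\|w_u-\theta_u\|_2^2\le O(\epsilon)+\tfrac1{800}\|w_u-\theta_u\|_2\|\theta'-\theta\| ,
\]
so $\|w_u-\theta_u\|_2\le\|\theta'-\theta\|/8+O(\sqrt\epsilon)$. Line 4 is a convex program, and $\theta$ is feasible for it. After line 4 the error is thus at most $\|\theta'-\theta\|/4+O(\sqrt\epsilon)$. The initial error is at most $1$, so the final error is $O(\sqrt\epsilon)\le\eta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:any} and Proposition~\ref{prop:four}}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $\theta,\theta'$ be models in the class with different graphs, and put $\lambda=d\beta$. Choose $u$ such that $\Delta=\theta_u-\theta'_u$ has $\|\Delta\|_2\ge\alpha$. Write $\theta_u=a+b$, where $a$ and $b$ have disjoint supports of size at most $\lceil d/2\rceil$. With $s=X_uX$, put
\[
U=(e^{-2a\cdot s}+e^{-2b\cdot s})\,\Delta\cdot s=2e^{-\theta_u\cdot s}\cosh((a-b)\cdot s)\,\Delta\cdot s .
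\]
Flipping $X_u$ negates all these linear forms in $s$, and it preserves the measure $e^{-\theta_u\cdot s}P_\theta$. Hence $\E_\theta U=0$. The same symmetry for $\theta'$ gives
\[
\E_{\theta'}U=-2\,\E_{\theta'}\big[e^{-\theta'_u\cdot s}\cosh((a-b)\cdot s)\sinh(\Delta\cdot s)\,\Delta\cdot s\big]\le-2e^{-\lambda}\E_{\theta'}(\Delta\cdot X)^2 .
\]
The polynomial $U$ has degree at most $\lceil d/2\rceil+1$ in $s$, hence degree at most $k=2\lceil(d+2)/4\rceil$ in $X$. Its coefficients have $\ell_1$-norm at most $4\lambda e^{2\lambda}$. By Lemma~\ref{l:var}, some moment of order at most $k$ differs between the two models by at least $\alpha^2/C(\lambda)$. Estimate all such moments to a third of this amount by \eqref{eq:mom}, and output the graph of any model in the class that fits them to that accuracy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Suppose $M\ge4$ models have distinct graphs, and each observed law has $\chi^2$-divergence at most $D$ from a common law. Fano's inequality then gives $n^*D\ge\frac23\log M-\log2$. Put $a=\tanh\alpha$ and $t=\tanh\beta$. For single edges, compare with the uniform law: $M=\binom p2$ and $D=c^4a^2$.

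For trees, take a root and $M=\lfloor(p-1)/3\rfloor$ triples $(u,u',v)$. Join $u$, $u'$ and any leftover vertices to the root with weight $\beta$, and join $v$ to $u$ with weight $\alpha$. Alternative $i$ moves $v$ from $u$ to $u'$ in triple $i$. Reveal the root spin, say $+1$, which makes the triples independent. The move does not change the law of $(Y_u,Y_{u'})$. Given this pair, $Y_v$ has mean $ca(t+cy)/(1+cty)$, where $y$ is the observation at the neighbor of $v$. This mean is at most $ca$ in absolute value. It changes only if $Y_u\ne Y_{u'}$, which has probability $(1-c^2t^2)/2$, and then it changes by $2c^2a(1-t^2)/(1-c^2t^2)$. So we may take
\[
D=\frac{2c^4a^2(1-t^2)^2}{(1-c^2t^2)(1-c^2a^2)} .\qedhere
\]
\end{proof}

\section{Low Temperature: Proofs of Theorems~\ref{thm:lowD} and~\ref{thm:lowW}}\label{app:low}

For Theorem~\ref{thm:lowW}, take $\beta=\lambda/d$ with $d\ge4$ so large that $(d-1)\tanh\beta>1$. In both theorems, decrease $\beta$ slightly so that $e^{2\beta}$ is rational and this inequality still holds. Put $\rho=c^2$ and let $\rho\to0$. Constants may depend on every parameter except $\rho$, and $\tO$ hides powers of $\log(1/\rho)$. Both $n$ and the number of spins will be at most fixed powers of $1/\rho$. Larger $p$ is reached by adding isolated spins.

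For each $H\in\{0,1\}$ we construct a random model in the class. A fixed pair has coupling $\alpha$ if $H=0$, and coupling $0$ if $H=1$. The model is drawn once, and then $n$ samples are drawn from it. We prove the following statement.
\begin{quote}
$(\star)$ If every spin of every sample is revealed independently with probability $\rho$, then the total variation distance between the two laws of the revealed data tends to $0$.
\end{quote}
For uniform $H$, $(\star)$ and Fact~\ref{f:pw} show that the $n$ noisy samples carry vanishing information about $H$. A correct graph determines $H$, so $n^*>n$.

\subsection{Macro-spins and Parity Checks}

We first make the error in Fact~\ref{f:cai} exponentially small.

\begin{lemma}\label{l:gadget}
There is $\mu_0(d,\beta)>0$ such that, for all large $t$, some Ising model with $\mathrm{poly}(t)$ spins, degree at most $d$ and couplings $\pm\beta$ has $t$ terminals of degree at most $d-1$ whose law is pointwise within a factor $1\pm e^{-t}$ of $\nu_\mu$, for some $\mu\ge\mu_0$.
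\end{lemma}
\begin{proof}
Take $t^3+1$ copies of the model in Fact~\ref{f:cai}, with $t^3$ terminals and $\epsilon=1/(10(t^3+1))$. Arrange them as a hub with $t$ chains of length $\ell=t^2$. Join neighboring copies by $t^2$ disjoint edges of weight $\beta$ between terminals. One further terminal at the end of each chain is a terminal of the new model.

Let $P^0$ be the joint law of the phases $\phi$ and the used terminals when each copy has terminal law exactly $\nu_{\mu_1}$. The true law of these terminals is a marginal of $P^0$ reweighted by one factor per copy. Each factor is an even function of that copy's terminals, with values in $[1-\epsilon,1+\epsilon]$. Under $P^0$, neighboring phases interact through $(1+\mu_1^2\tanh(\beta)\phi\phi')^{t^2}$, so all phases agree except with probability $e^{-\Omega(t^2)}$. The reweighting at most doubles this probability.

Condition on all phases being $+1$. Along a chain, let $B_0,\dots,B_{\ell-1}$ be the successive groups of joined terminals, and let $B_\ell$ be the last terminal. These are independent under $P^0$, and each factor from the chain involves two consecutive $B_i$. So, after reweighting and given the groups $B_0$, the chains are independent Markov chains with the same kernels. Any two rows of a kernel have pointwise ratio at least $((1-\epsilon)/(1+\epsilon))^2\ge1/2$. Hence the law of $B_\ell$ given $B_0$ is within $2^{-\ell}$ of a fixed law. From the last kernel, its mean is $\mu=\mu_1+O(\epsilon)$.

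The case of phases $-1$ is symmetric. So the new terminals are within $e^{-\Omega(t^2)}$ of $\nu_\mu$ in total variation. Since $\nu_\mu\ge e^{-O(t)}$ pointwise, the lemma follows.
\end{proof}

Put $T=\lceil\log^2(1/\rho)\rceil$. A \emph{gadget} is a copy of this model, with $t$ a sufficiently large constant multiple of $T$. Every attachment below uses fresh terminals. We replace the measure of each gadget by an ideal one: draw a fair sign $\phi$, draw terminals $\phi\omega_i$ as in $\nu_\mu$, and draw the other spins from their true conditional law given the terminals. This changes the law of the $n$ samples by $\mathrm{poly}(1/\rho)e^{-t}=o(1)$. We call $\phi$ a \emph{macro-spin}.

A \emph{box} on terminals $y_1,\dots,y_4$ consists of six new spins $z_1,\dots,z_4,v,v'$ with log-weight
\[
\beta(-y_1z_1+y_2z_2+y_3z_3+y_4z_4)+\beta v(z_1+z_2+z_3+z_4)+\beta v'(z_1+z_2-z_3-z_4)-2J_2(z_1z_2+z_3z_4).
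\]
The constants come from $\log\cosh(\beta\sum_iz_i)=J_0+J_2\sum_{i<j}z_iz_j+J_4z_1z_2z_3z_4$, that is,
\[
2J_2=\tfrac14\log\cosh4\beta\in(0,\beta),\qquad 2J_4=\tfrac14\log\cosh4\beta-\log\cosh2\beta<0 .
\]
The new spins have degree $4$. Summing over $v,v'$ leaves $\exp(2J_4z_1z_2z_3z_4)$ up to a constant. Summing over $z$ then leaves $1+a_1y_1y_2y_3y_4$, where $a_1=|\tanh 2J_4|\tanh^4\beta>0$.

A \emph{check} on four macro-spins consists of $T$ boxes, each using one terminal of each of the four gadgets. It gives the macro-spins the weight $(1+a_1\mu^4\phi_1\phi_2\phi_3\phi_4)^T$. We say that it \emph{holds} if $\phi_1\phi_2\phi_3\phi_4=1$.

\subsection{The Core}

Let $m$ be odd, with $m=3$ for Theorem~\ref{thm:lowD}. The core consists of four stars. Star $i$ has a single spin $U_i$ as its center, and $m$ arms. An \emph{arm} is a macro-spin together with one of its terminals, which is joined to the center with weight $\beta/m$. We join the centers with weight $\alpha$ along the matching $\mc M_0=\{12,34\}$ if $H=0$, and along $\mc M_1=\{13,24\}$ if $H=1$.

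Let $s\in\{\pm1\}^{4m}$ list the macro-spins of the arms, and let $s^{(i)}$ be the part in star $i$. Given the centers, the arms are independent, and each entry of $s^{(i)}$ has mean $aU_i$, where $a=\mu\tanh(\beta/m)\ge\mu_0\tanh(\beta)/m$. Define
\[
g_i=\sum_{y\in\{\pm1\}^m}\Maj(y)\prod_{j=1}^m\frac{1+y_js^{(i)}_j/a}{2},\qquad
W_H(s)=\prod_{ij\in\mc M_H}\big(1-\tanh(\alpha)\,g_ig_j\big).
\]
Thus $g_i$ is the multilinear extension of majority evaluated at $s^{(i)}/a$. It is odd, and $|g_i|\le a^{-m}$. Put $a_0=\mu_0\tanh(\beta)/2$ and assume $\alpha\le(a_0/m)^{2m}$. Then $W_H$ is even and takes values in $[1/4,9/4]$. Hence
\begin{equation}\label{eq:four}
\log W_H(s)=\text{const}+\sum_Aw_{H,A}\,s_A,\qquad|w_{H,A}|\le2,
\end{equation}
where $A$ ranges over the nonempty sets of arms of even size.

\begin{lemma}\label{l:core}
Reweight the law of the core by $W_H$. The joint law of the centers and any $(m-1)/2$ arms from each star does not depend on $H$. Neither does the law of any one whole star.
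\end{lemma}
\begin{proof}
Relative to four independent stars, the density is proportional to
\[
\prod_{ij\in\mc M_H}(1+\tanh(\alpha)U_iU_j)(1-\tanh(\alpha)g_ig_j).
\]
Condition on the centers and the chosen arms. By multilinearity, the conditional mean of $g_i$ is obtained by replacing the other entries of $s^{(i)}/a$ by $U_i$. These entries form a majority, so the mean is $U_i$. The conditional mean of the density is therefore constant. The second claim holds by symmetry.
\end{proof}

\subsection{Masked Copies}

Let $r$ and an even $R'$ be constants to be chosen, with $R=rR'\ge4m$. Add one extra macro-spin $o$. For each set $A$ in \eqref{eq:four} we attach a \emph{tail}, which does not depend on $H$.

The tail is a sequence of \emph{bundles} $\sigma^0,\dots,\sigma^{NR}$. Each bundle has $R$ macro-spins, indexed by \emph{layers} $\ell=1,\dots,R$. Bundle $\sigma^0$ lists the existing macro-spins of $A$, followed by $R-|A|$ repetitions of $o$. The other bundles are new. Between $\sigma^{i-1}$ and $\sigma^i$ lies a \emph{ring}, made of new macro-spins $w_1,\dots,w_R=w_0$, called wires, and the checks
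\[
\sigma^{i-1}_\ell\,\sigma^i_\ell\,w_{\ell-1}w_\ell=1,\qquad\ell=1,\dots,R .
\]
If the wires are uniform and the checks hold, then $\sigma^i$ is uniform among vectors with product $s_A$, whatever $\sigma^{i-1}$ is. Segment $u$ consists of the rings and bundles with $(u-1)R<i\le uR$.

To the last bundle $\sigma=\sigma^{uR}$ of segment $u$ we attach \emph{unit} $u$, which has three parts.
\begin{enumerate}
\item There are new macro-spins $\tau_1,\dots,\tau_R$. One edge joins a terminal of $\tau_\ell$ to a terminal of $\sigma_\ell$. The signs $e_\ell=\sigma_\ell\tau_\ell$ are then independent, with a common mean $b\in(0,\mu^2\tanh\beta]$ set by the edge weight.
\item The layers are split into $r$ groups of size $R'$. Group $j$ has a chain of new macro-spins $x_0,\dots,x_{R'/2}$ with checks $x_{i-1}x_i\tau_\ell\tau_{\ell'}=1$, which use each layer of the group once. If they hold, then $G_j=x_0x_{R'/2}$ is the product of the $\tau_\ell$ in the group.
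\item Group $j$ has a \emph{link} on a terminal $y$ of $x_0$ and a terminal $y'$ of $x_{R'/2}$. The link defines a sign $F_j$.
\end{enumerate}
For Theorem~\ref{thm:lowW} the link has no edges, and $F_j=yy'$. For Theorem~\ref{thm:lowD} it has four new spins $z,z',v,v'$, and its log-weight and sign are
\[
\beta yz+\beta y'z'+\tfrac\beta2\big[v(z+z')+v'(z-z')\big],\qquad F_j=\tfrac12\big[v(z+z')-v'(z-z')\big].
\]
Summing over $v,v'$ gives a constant, and $F_jzz'$ has mean $\tanh\beta$ given $z,z'$. So in both cases $F_jG_j$ is a sign independent of all macro-spins. Its mean is $b_0=\mu^2$ in the first case and $b_0=\mu^2\tanh^3\beta$ in the second. The \emph{cell} $j$ consists of the gadgets $x_i$, the boxes of their checks, and the link.

We call the model built so far the \emph{base model}. Its macro-spins can be generated in order. First draw the core. The macro-spin $o$, the wires and the $x_0$ are independent fair signs. Each remaining macro-spin is drawn from the single check or edge that introduces it. In particular, the checks fail independently, each with probability $e^{-\Omega(T)}$.

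\subsection{The Perturbation}

Each unit has a sign $\pi=\pi(H)$, chosen below. For each unit we multiply the base weight by
\begin{align}
&\prod_{j=1}^r(1+\gamma\xi_jF_j)&&\text{for Theorem~\ref{thm:lowD}},\label{eq:pD}\\
&1+h\pi\prod_{j=1}^rF_j&&\text{for Theorem~\ref{thm:lowW}}.\label{eq:pW}
\end{align}
In \eqref{eq:pD}, the vector $\xi\in\{\pm1\}^r$ is uniform subject to $\prod_j\xi_j=\pi$, independently across units, and we put $h=\gamma^r$. This factor is realized by adding $\arctanh(\gamma)\xi_jF_j$ to the log-weight of link $j$, which slightly changes four existing couplings. Section~\ref{s:W} realizes \eqref{eq:pW}.

Put $B=b^Rb_0^r$ and $N=\lceil2/(hB)\rceil$. Under the base model, condition on the core and on which checks hold. The units are then independent, and within a unit every nonempty proper subproduct of the $F_j$ has mean zero. So each factor above has conditional mean $1\pm hB$, and the product of these means lies between two positive constants. It follows that, in the perturbed model too, all checks hold in all samples with probability $1-o(1)$. We condition on this from now on.

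The conditional mean of the factor is now $1+hB\pi s_A$. Choose the $N$ signs $\pi$ in tail $A$ so that $\arctanh(hB)\sum\pi=w_{H,A}+O(hB)$. The perturbation then reweights the core by $W_H$, up to normalization and a factor $e^{O(hB)}$. Our parameters will satisfy $nhB\to0$, so this factor is negligible.

\subsection{What the Revealed Spins Show}

Let $\bar\omega$ collect the noises $\omega_i$ of the terminals attached to boxes. Since the checks hold, $\bar\omega$ is independent of the core, the macro-spins and the $F_j$, and its law does not depend on $H$ or $\xi$. We give it to the observer and condition on it. The spins of a box are then generated from its four macro-spins. The spins of a gadget are generated from its macro-spin and its terminals outside boxes.

Call a revealed spin a \emph{touch}. The \emph{window} of unit $u$ consists of the unit and of segments $u$ and $u+1$. It has $\tO(1)$ spins. There are $O(nN)$ pairs of a sample and a window. So there is a constant $K$, depending only on the exponent of $nN$, such that with probability $1-o(1)$ no window has more than $K$ touches in any sample. We take $R'>2K$ and fix revealed sets with this property.

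Consider one sample. Each segment contains a ring whose wire gadgets and boxes are untouched. Cut every segment at its first such ring. What remains is the \emph{near part}, which contains the core and $o$, and one \emph{piece} around each unit. The wires of the cut rings are uniform and unobserved. Hence, given $s$, the near part and all pieces are independent. Under the base model, the bundle $\sigma$ of a unit is uniform with product $s_A$ and independent of the wires in its piece. Every other bundle in the piece equals $\sigma$ multiplied layer by layer by products of these wires.

For a given piece, let $E$ be the set of cells with at least two touches. We call these cells \emph{exposed}. Let $\Gamma$ be the set of layers $\ell$ in which the piece has a touch on a bundle gadget, a ring box or the gadget $\tau_\ell$. The \emph{summary} of the piece is
\[
Z=\big((F_j,G_j)_{j\in E},\ (e_\ell)_{\ell\in\Gamma}\big).
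\]

\begin{lemma}\label{l:mask}
Given $s$ and all the variables $F_j,G_j,e_\ell$ of the unit, the law of the touched spins in the piece depends only on $Z$. This conditional law is the same for the base model and for every perturbed model.
\end{lemma}
\begin{proof}
The perturbation is a function of the $F_j$, so it suffices to treat the base model. Under the conditioning, the groups of $\tau$ are independent, and group $j$ is uniform with product $G_j$. Touches outside the cells are generated from the wires and $(\tau_\ell,e_\ell)_{\ell\in\Gamma}$. An exposed cell $j$ is generated from $F_j$ and group $j$ of $\tau$.

Now let cell $j$ have exactly one touch. With its boxes summed out, flipping all its gadgets and link spins preserves the weight, $\bar\omega$, $\tau$, $F_j$ and $G_j$. So a touch on one of these spins is an independent fair sign. A touch on a box is generated from two of the $\tau_\ell$ and from $x_{i-1}$, which is an independent fair sign by the same symmetry.

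Altogether, at most $2K<R'$ of the $\tau_\ell$ from unexposed groups are used. They miss at least one layer in each such group. They are therefore independent fair signs, whatever the values of the unexposed $G_j$.
\end{proof}

Thus the revealed data can be simulated, without knowing $H$ or $\xi$, from the touches in the near parts and the summaries.

\begin{lemma}\label{l:near}
Put $k=4$ for Theorem~\ref{thm:lowD} and $k=(m+1)/2$ for Theorem~\ref{thm:lowW}. When the core is reweighted by $W_H$, the law of any $k-1$ spins in the near part does not depend on $H$.
\end{lemma}
\begin{proof}
Layer $\ell$ of a bundle is $\sigma^0_\ell$ times a product of wires. So each spin in the near part is a function of at most one center or arm, and of randomness independent of the core. For $k=(m+1)/2$ the claim follows from Lemma~\ref{l:core}.

For $m=3$, Lemma~\ref{l:core} covers any two centers or arms, whether they lie in different stars or in the same star. So pairwise correlations in the near part do not depend on $H$. Odd moments vanish by the global spin flip, which fixes $\bar\omega$. This determines the law of any three spins.
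\end{proof}

The near part lies in a fixed set of $\tO(1)$ spins. The probability that it has $k$ or more touches in some sample is $\tO(n\rho^k)$, which will tend to $0$. To prove $(\star)$, it remains to replace the summaries, at cost $o(1)$, by variables that are independent of the near parts and of $H$.

Let $\nu$ be the reference law under which the $G_j$, the $F_jG_j$ and the $e_\ell$ are independent signs with means $0$, $b_0$ and $b$. Put
\[
\zeta=s_A\,b^{R-|\Gamma|}\prod_{\ell\in\Gamma}e_\ell,\qquad\text{so that}\qquad|\zeta|\le b^{R-K}.
\]
Under the base model, given $s$ and $e$, the vector $G$ is uniform with product $s_A\prod_\ell e_\ell$. So under the perturbed model, given $s$, the density of $(F,G,e_\Gamma)$ relative to $\nu$ is
\begin{equation}\label{eq:dens}
\frac{1+\zeta\prod_jG_j}{1+hB\pi s_A}\times\big(\text{the factor \eqref{eq:pD} or \eqref{eq:pW}}\big).
\end{equation}
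Cells are exposed independently, each with the same probability $\psi=\tO(\rho^2)$. Below we bound squared Hellinger distances for fixed revealed sets and then average over these sets. Dropping the restriction on windows can only increase the averages of these bounds.

\subsection{Proof of Theorem~\ref{thm:lowD}}

Take $\alpha_0=\min\{(a_0/3)^6,\beta/4,2J_2\}$ and
\[
n=\lfloor\rho^{-4+\epsilon/2}\rfloor,\qquad\gamma=\rho^{2-\epsilon/4},\qquad r=\lceil16/\epsilon\rceil,\qquad b=\mu^2\tanh\beta .
\]
All degrees are at most $d$, and for small $\rho$ all nonzero couplings have magnitude in $[\alpha,\beta]$. We have $N=\Theta(\gamma^{-r})$ whatever the constant $R$ is, so $K$ can be chosen before $R'$. Also $nhB\to0$ and $\tO(n\rho^4)\to0$.

\emph{Step 1: the summaries hide $s$.} Fix $\xi$. Summing \eqref{eq:dens} over the unexposed cells shows that the density of $Z$ relative to $\nu$ is
\[
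\prod_{j\in E}(1+\gamma\xi_jF_j)\cdot\frac{1+\zeta(\gamma b_0)^{r-|E|}\prod_{j\notin E}\xi_j\prod_{j\in E}G_j}{1+hB\pi s_A}.
\]
The first product is itself a density, and the fraction is $1+O(\gamma^{r-|E|})$. Deleting the fraction costs $O(\gamma^{2(r-|E|)})$ in squared Hellinger distance, which is $O((\psi+\gamma^2)^r)$ on average. Given the near parts and the signs $\xi$, all summaries are independent. The total cost is therefore
\[
O\big(nN(\psi+\gamma^2)^r\big)=O\big(n(\psi/\gamma+\gamma)^r\big)=\tO(n\rho^{r\epsilon/4})\to0 .
\]
The summaries are now independent of the near parts, whose law depends on $\xi$ only through the fixed signs $\pi$.

\emph{Step 2: the summaries hide $\pi$.} Fix a unit and consider its summaries in all $n$ samples. We compare the actual law of $\xi$, which has density $1+\pi\prod_j\xi_j$, with the uniform law on $\{\pm1\}^r$. Under the uniform law the data from different cells are independent. Let $\hat\xi_j$ be the posterior mean of $\xi_j$ under that law. The likelihood ratio of the data is then $1+\pi\prod_j\hat\xi_j$.

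Suppose that cell $j$ is exposed in $n_j$ samples. Each exposure gives at most $\gamma^2$ nats of information about $\xi_j$, so Pinsker's inequality gives $\E\hat\xi_j^2\le2n_j\gamma^2$. The $\chi^2$-divergence is thus at most $\prod_j2n_j\gamma^2$, which has mean $(2n\psi\gamma^2)^r$. The units are independent, so the total cost of making every $\xi$ uniform is
\[
O\big(N(n\psi\gamma^2)^r\big)=O\big((n\psi\gamma)^r\big)=\tO(\rho^{r\epsilon/4})\to0 .
\]
The summaries no longer depend on $H$. This proves $(\star)$, and so $n^*\ge\rho^{-4+\epsilon/2}=c^{-8+\epsilon}$. \qed

\subsection{Proof of Theorem~\ref{thm:lowW}}\label{s:W}

With $k=(m+1)/2$, take
\[
n=\lfloor\rho^{-(k-1)}\rfloor,\qquad r=k+1,\qquad\gamma=n^{-1/2}.
\]
We first realize \eqref{eq:pW}. Let $y_1,\dots,y_{2r}$ be the link terminals of a unit, so that $\prod_jF_j=\prod_iy_i$. For each $\xi\in\{\pm1\}^{2r}$ with a prescribed product $\pi'$, add an auxiliary spin joined to each $y_i$ with weight $\gamma\xi_i$. Summing out these spins adds $\sum_\xi\log\cosh(\gamma\sum_i\xi_iy_i)$ to the log-weight, up to a constant. In this sum all monomials cancel except $1$ and $\prod_iy_i$. The latter has coefficient
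\[
\pi'\,2^{2r-1}\gamma^{2r}\big((\log\cosh)^{(2r)}(0)+o(1)\big).
\]
The derivative is a tangent number up to sign, so it is nonzero. A suitable $\pi'$ therefore gives \eqref{eq:pW} with $h=\Theta(n^{-r})$.

Each auxiliary spin is placed at a uniformly random position in its own pool of $M=\lceil N/\rho\rceil$ vertices. The other vertices of the pool are isolated. Condition on all spins outside the pools in all samples. Their law does not depend on the positions, and the pools are conditionally independent. In each sample the auxiliary spin has conditional mean at most $2r\gamma$ in absolute value. So the $n\times M$ array of a pool has $\chi^2$-divergence at most $(1+4r^2\gamma^2)^n/M\le e^{4r^2}/M$ from the uniform law. There are $O(N)$ pools, so all of them can be replaced by fair signs at cost $o(1)$.

Now choose $b$ so that $B=nh/\rho=\Theta(\rho^{k(k-1)-1})$. Then $b\to0$, so this choice is admissible. The exponent of $N$ does not depend on $R$. We can therefore fix $K$, and then take $R'$ so large that $b^{-2K}\le1/\rho$ for small $\rho$. Again $nhB\to0$ and $\tO(n\rho^k)\to0$.

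The width is at most $d\beta\le\lambda$. Indeed, a center has total weight $\beta+\alpha$, a link terminal has at most $(d-1)\beta+o(1)$, and an auxiliary spin has $o(1)$. Every other spin has at most $d$ edges of weight at most $\beta$.

By \eqref{eq:dens}, the density of $Z$ relative to $\nu$ is $1+O(h)$ if some cell is unexposed, and $1+O(h+b^{R-K})$ otherwise. Replacing all summaries by independent draws from $\nu$ thus has average squared Hellinger cost of order
\[
nN\big(h^2+\psi^rB^2b^{-2K}\big)=O\big(\rho+n^2\rho^{-2}\psi^r\big)=\tO(\rho)\to0 .
\]
This proves $(\star)$, and so $n^*\ge\rho^{-(k-1)}=c^{-(m-1)}$. \qed

\end{document}
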